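# On the trade-off between the number of dependency models and the cost of dependent sensitivity indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lamboni obtains the sensitivity indices of all the subsets of $d$ dependent inputs from $R_{\min}=\binom{d}{\lfloor d/2\rfloor}$ dependency models (DMs). In this paper, we determine how far this number can be reduced for first-order indices. We consider bounded, non-degenerate outputs, a fixed precision, and an input distribution known only through calls to DMs of fixed relative accuracy $\gamma>0$.

For inputs with finitely many levels, an explicit formula gives the worst-case number of calls needed for any subset and any family of DMs. It is exact up to a factor cubic in the logarithm of the number of input configurations. The lower bound covers all adaptive procedures, even with unlimited model runs.

With a fixed number $q$ of levels and $q^{\rho d}$ calls per index, $0<\rho\le 1/4$, the minimum number of DMs is $2^{(1-H(2\rho))d+o(d)}$, where $H$ is the binary entropy. For a fixed integer $\delta$ and $q$ large enough relative to $d$, a budget of order $q^\delta$ gives a minimum of order $R_{\min}/d^{2\delta}$. For continuous inputs with arbitrary densities, no finite budget allows fewer than $R_{\min}$ DMs, even if they are chosen sequentially.

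## 1. Introduction

The first-order index of a subset of dependent inputs is usually estimated by simulating the other inputs conditionally on that subset [3]. A dependency model arranges the inputs in some order and generates each one from its predecessors and an independent variable. It therefore provides such simulations for the *leading sets* of its order.

The $d$ circular orders suffice for single inputs [4]; see [2] for multivariate outputs. Lamboni [1, Theorem 1] reaches every subset of a block of $d$ dependent inputs with
$$R_{\min}=\binom{d}{\lfloor d/2\rfloor}$$
equivalent representations of the model, each built on one DM. This number is minimal if every subset has to be a leading set. It does not say what can be achieved by combining several calls to fewer DMs. The question matters because each DM has to be derived or fitted.

As an illustration, take three inputs with $q$ levels and the single DM
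$$(X_2,X_3)\stackrel{d}{=}r_1(X_1,Z_2,Z_3).$$
Neither $\{1,3\}$ nor $\{2\}$ is a leading set. We can still condition on $(X_1,X_3)$ by running the DM until it returns the required value of $X_3$. We can condition on $X_2$ by applying Bayes' formula to the $q$ values of $X_1$. Both operations take about $q$ calls.

The first contribution of this paper is to show that these two operations, applied to the best available DM, are nearly optimal in the worst case (Theorems 1 and 2). This holds for every subset, every family of DMs and all finite numbers of levels, in the black-box setting of Section 2. A procedure gains at most logarithmic factors by combining different DMs, choosing its calls adaptively, or estimating the index without simulating the conditional distribution.

The second contribution is the resulting trade-off between the number of DMs and the number of calls (Theorem 3). When the number of levels is large, the lower bound keeps the same order if the DMs are selected during the computation (Theorem 4). In particular, $R_{\min}$ cannot be improved for continuous inputs with arbitrary densities (Corollary 1).

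The number $R_{\min}$ comes from the chain decomposition of [5], and it also counts the combined indexes of a database [6]. Nagy and Patkós [7] study the different problem of covering chains of subsets. Nearest-neighbour estimators [8] avoid conditional simulation under regularity assumptions that we do not make. Access to a distribution through its leading variables is called the prefix model in distribution testing [9], and it is contrasted with arbitrary conditioning in [10]. We know of no earlier lower bound for estimating a sensitivity index from a family of such models.

Our proofs use moment matching, as developed for support-size estimation from independent samples [11–13], with nodes taken from [14, 15]. The additional step is a reduction of adaptive calls in many different orders to that setting. The counting arguments come from the theory of covering codes [16, 17].

Section 2 describes the calls and gives the upper bound. Section 3 gives the lower bound, and Section 4 derives the minimum number of DMs. Section 5 applies the results to circular orders, and Section 6 concludes.

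## General notation

Let $d\ge2$ and $[d]:=\{1,\dots,d\}$. The input vector $\mathbf X$ has distribution $\mu$ on $\mathcal X:=\prod_{i=1}^d[q_i]$, where $q_i\ge2$. For $u\subseteq[d]$, we write $\mathbf X_u$ for the corresponding subvector and $\sim u$ for the complement of $u$. We put
$$Q(u):=\prod_{i\in u}q_i,\qquad L:=\lceil\log_2|\mathcal X|\rceil,\qquad q_{\max}:=\max_iq_i .$$
A permutation $\mathbf w$ of $[d]$ has the leading sets $v_j:=\{w_1,\dots,w_j\}$, $0\le j\le d$. We use $\mathbb E$ and $\mathbb V$ for expectation and variance, $H$ for the binary entropy in bits, and TV for the total variation distance.

## 2. Sensitivity indices from a family of dependency models

This section concerns the first-order index
$$dS_u:=\frac{\mathbb V\left[\mathbb E[f(\mathbf X)\mid\mathbf X_u]\right]}{\mathbb V[f(\mathbf X)]}.$$
Both types of generalized first-order indices in [1] reduce to $dS_u$ for a scalar output, so our lower bounds apply to them as well. We treat one block of dependent inputs, since known independent blocks can be simulated separately.

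### 2.1. Calls to dependency models

Let $\mathcal P$ be a nonempty family of permutations, and fix $0<\gamma\le1/20$. We make two assumptions.

**(A1)** For each $\mathbf w\in\mathcal P$, we have the conditional-quantile DM [1, Section 2.1], in the order $\mathbf w$, of a distribution $\mu^{\mathbf w}$ satisfying $e^{-\gamma}\mu\le\mu^{\mathbf w}\le e^{\gamma}\mu$.

**(A2)** The model satisfies $0\le f\le1$ and $\mathbb V[f(\mathbf X)]\ge1/5$.

Assumption (A1) includes exact DMs and allows for numerical or fitting errors.

**Definition 1.** A *call* specifies $\mathbf w\in\mathcal P$, a leading set $v$ of $\mathbf w$, and a value $\mathbf y$ of $\mathbf X_v$. It is of one of two kinds.

- An *evaluation* also specifies the remaining independent variables $\mathbf z$ of the DM. It returns $\mu^{\mathbf w}(\mathbf X_v=\mathbf y)$ and, if this is positive, the completion of $\mathbf y$ that the DM computes from $\mathbf z$.
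- An *exact draw* returns a new sample from $\mu(\cdot\mid\mathbf X_v=\mathbf y)$, if this distribution is defined.

A procedure may be randomized and adaptive. It knows $f$, and it learns about $\mu$ only through calls.

**Definition 2.** A budget $T$ *suffices* for $(\mathcal P,u)$ if some procedure making at most $T$ calls returns $dS_u$ within $1/4$, with probability at least $2/3$, whenever (A1)–(A2) hold.

### 2.2. Conditioning on an arbitrary subset

The cost of a subset will be given by
$$D(\mathcal P,u):=\min_{\mathbf w\in\mathcal P}\ \min_{0\le j\le d}\ \max\{Q(v_j\setminus u),\,Q(u\setminus v_j)\}.\tag{1}$$
It equals one exactly when $u$ is a leading set.

The sizes of $v_j\setminus u$ and $u\setminus v_j$ move in opposite directions as $j$ increases, and they agree at $j=|u|$. Thus, if all the inputs have $q$ levels,
$$D(\mathcal P,u)=\min_{\mathbf w\in\mathcal P}q^{\delta(\mathbf w,u)},\qquad \delta(\mathbf w,u):=|u\setminus v_{|u|}|.\tag{2}$$

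Let $\mathbf w$ and $v=v_j$ attain the minimum in (1).

**Algorithm 1** (a pair of input vectors sharing $\mathbf X_u$).

1. Generate $\mathbf X$ with the DM of $\mathbf w$.
2. Evaluate $\mu^{\mathbf w}$ at each of the $Q(v\setminus u)$ values of the variables in $v$ that agree with $\mathbf X$ on $u\cap v$.
3. Select one of these values with probability proportional to its mass. Complete it to $\mathbf X'$ with the DM and new independent uniform variables.
4. Repeat Step 3 until $\mathbf X'_u=\mathbf X_u$, and return $(\mathbf X,\mathbf X')$.

**Theorem 1.** *Assume (A1)–(A2), and put $D=D(\mathcal P,u)$. There is an absolute constant $C_0\ge1$ for which the following hold.*

*(i) The vectors returned by Algorithm 1 have distribution $\mu^{\mathbf w}$ and are conditionally independent given their common value $\mathbf X_u$. The mean number of calls is at most $1+2D$.*

*(ii) For $0<\varepsilon<1$, $O(\varepsilon^{-2})$ model runs and $O(D\varepsilon^{-2})$ evaluations give $dS_u$ within $\varepsilon+2\gamma$, with probability at least $3/4$. In particular, the budget $C_0D$ suffices.*

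*(iii) If only exact draws are available, the budget $C_0d^3q_{\max}D$ suffices.*

*Proof.* See Appendix A. □

## 3. Lower bound on the number of calls

This section shows that $D(\mathcal P,u)$ calls are nearly necessary, even for a model that depends on a single input. We start with two distributions of Poisson rates that are hard to distinguish from a short observation.

**Lemma 1.** *Let $n\ge1$ be an integer and $\Lambda=10^4n^2$. There are random variables $\Theta^{(0)},\Theta^{(1)}$ with values in $[0,\Lambda]$ and mean one such that:*

*(i) $\mathbb P(\Theta^{(0)}\ne1)\le1/50$ and $\mathbb P(\Theta^{(1)}\ne0)\le1/50$;*

*(ii) if $2\alpha\Lambda\le1$, the Poisson processes on $[0,\alpha]$ with these two random rates are at TV distance at most $1/n!$.*

*Proof.* See Appendix B. □

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\emptyset\ne u\subsetneq[d]$, $i_0\notin u$ and $f(\mathbf x)=\mathbf 1\{x_{i_0}\le q_{i_0}/2\}$. Suppose that*
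$$1\le T\le c\,\gamma^2\,\frac{D(\mathcal P,u)}{L^3}.\tag{3}$$
*For every procedure making at most $T$ calls, there are a distribution $\mu$ with full support and DMs, satisfying (A1)–(A2), for which its error on $dS_u$ exceeds $0.4$ with probability greater than $1/3$.*

*Proof.* See Appendix C. □

The proof places most of the probability on a sparse random set of points. Each call can be answered by inspecting a few boxes of $\mathcal X$. Each box contains at most a fraction $4/D$ of the points sharing a given value of $\mathbf X_u$. Under (3), the procedure sees too few of these points to distinguish an index near zero from an index near one.

**Remark 1.** For fixed $\gamma$, Theorems 1 and 2 determine the smallest sufficient budget within a factor $O(L^3)$. This factor does not depend on the number of DMs. The lower bound also applies to exact DMs used only as simulators, because exact draws are allowed.

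## 4. Minimum number of dependency models

In this section, all the inputs have $q$ levels, except in Corollary 1.

### 4.1. Families chosen in advance

Let $R^*(T)$ be the smallest size of a family $\mathcal P$ such that the budget $T$ suffices for $(\mathcal P,u)$ for every $u$.

For an integer $\delta\ge0$, let $R_\delta(d)$ be the smallest size of a family such that every $u$ has $\delta(\mathbf w,u)\le\delta$ for some member $\mathbf w$. One permutation satisfies this inequality for exactly
$$V_k:=\sum_{i=0}^{\delta}\binom ki\binom{d-k}{i}$$
subsets of size $k$.

**Lemma 2.**

*(i) We have $R_0(d)=R_{\min}$ and*
$$\max_k\frac{\binom dk}{V_k}\le R_\delta(d)\le\left\lceil d\,\max_k\frac{\binom dk}{V_k}\right\rceil .$$

*(ii) For fixed $\delta$ and $d\to\infty$, both $R_\delta(d)$ and $R_{\min}/V_{\lfloor d/2\rfloor}$ are of order $R_{\min}\,d^{-2\delta}$.*

*(iii) If $d\to\infty$ and $\delta/d\to\rho>0$, then $d^{-1}\log_2R_\delta(d)\to1-H(\min\{2\rho,1/2\})$.*

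*Proof.* See Appendix D. □

**Theorem 3.** *Fix $0<\gamma\le1/20$.*

*(i) There is an absolute constant $C$ such that, whenever $q/(\log q)^3\ge Cd^3/\gamma^2$,*
$$R^*(C_0q^\delta)=R_\delta(d)\qquad\text{for every integer }\delta\ge0.$$

*(ii) For fixed $q\ge2$ and $\rho>0$,*
$$\lim_{d\to\infty}\frac1d\log_2R^*(q^{\rho d})=
\begin{cases}1-H(2\rho),&\rho\le1/4,\\ 0,&\rho\ge1/4.\end{cases}$$
*The same limit holds if only exact draws are available.*

*Proof.* By Theorem 1 and (2), $R^*(T)\le R_\delta(d)$ if $T\ge C_0q^\delta$. A family with fewer than $R_\delta(d)$ members leaves some $u$ with $D(\mathcal P,u)\ge q^{\delta+1}$. By Theorem 2, $R^*(T)\ge R_\delta(d)$ if $1\le T\le c\gamma^2q^{\delta+1}/L^3$.

In (i), both conditions hold for $T=C_0q^\delta$. In (ii), each condition holds for some $\delta=\rho d+O(\log d)$, and Lemma 2(iii) applies. The additional factor in Theorem 1(iii) changes $\delta$ by $O(\log d)$ only. □

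### 4.2. Families chosen sequentially

A procedure might use its first calls to decide which DMs are worth deriving. When $q$ is large, this does not reduce the order of the number of DMs needed.

**Theorem 4.** *Fix $d$, an integer $\delta\ge0$ and $0<\gamma\le1/20$, and put $k=\lfloor d/2\rfloor$. There is a constant $C_d$, depending only on $d$, such that the following holds for all sufficiently large even $q$.*

*Let $f(\mathbf x)=\sum_ix_i\bmod2$. Consider a procedure that may call any of the $d!$ DMs, but uses fewer than $R_{\min}/V_k$ distinct permutations and at most $q^{\delta+1}/(\log q)^{C_d}$ calls in every run. There are a distribution with full support and DMs, satisfying (A1)–(A2), for which*
$$\mathbb P\left(\max_{|u|=k}\big|\widehat{dS}_u-dS_u\big|>0.4\right)>\frac13 .$$

*Proof.* See Appendix E. □

For continuous inputs, evaluations return marginal densities in place of probabilities.

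**Corollary 1.** *Consider inputs with an arbitrary positive density on $[0,1]^d$, under (A1)–(A2) with fixed $\gamma>0$. Suppose that all the first-order indices are required within $1/4$, simultaneously with probability at least $2/3$, using a finite budget independent of the density and the model. Then the minimum number of DMs is exactly $R_{\min}$, whether they are chosen in advance or sequentially.*

*Proof.* See Appendix E. □

## 5. Analytical results

Let $\mathcal P$ consist of the $d$ circular orders used in [4] for single inputs. A given input lies outside the first $k$ positions in $d-k$ of these orders. For $|u|=k$, the average of $\delta(\mathbf w,u)$ over $\mathcal P$ is therefore $k(d-k)/d$. Hence
$$D(\mathcal P,u)\le q^{\lfloor d/4\rfloor}\qquad\text{for every }u .$$

By Theorem 3(ii), for fixed $q$, no family of $2^{o(d)}$ DMs achieves a budget $q^{\rho d}$ with a fixed $\rho<1/4$. The circular orders thus have the best exponent among all families of subexponential size. Table 1 gives the bound of Theorem 1(i) for binary inputs.

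| $d$ | $R_{\min}$ | Circular DMs | Mean calls per pair, at most |
|---|---|---|---|
| 7 | 35 | 7 | 5 |
| 11 | 462 | 11 | 9 |
| 15 | 6435 | 15 | 17 |
| 19 | 92378 | 19 | 33 |

*Table 1. Cost of any subset of binary inputs with the circular orders. Each pair takes two model runs, as it does with $R_{\min}$ DMs.*

## 6. Conclusion

For DMs of fixed relative accuracy used as black boxes, formula (1) gives the worst-case cost of a first-order index up to logarithmic factors. In this setting, the number $R_{\min}$ of [1] is optimal for arbitrary continuous inputs. For discrete inputs, DMs can be exchanged for calls at the rates of Theorem 3.

The lower bounds use irregular distributions, so they do not exclude savings under smoothness or parametric assumptions. They allow exact simulation, but they do not cover probabilities evaluated with infinite precision ($\gamma=0$), which we leave open. Total indices depend on the choice of DM and have not been treated.

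## Appendix A. Proof of Theorem 1

For Point (i), given $\mathbf X$, the trials in Step 3 are independent samples from $\mu^{\mathbf w}(\cdot\mid\mathbf X_{u\cap v})$. The accepted one therefore follows $\mu^{\mathbf w}(\cdot\mid\mathbf X_u)$. The mean number of trials is
$$\mathbb E\left[\frac1{\mu^{\mathbf w}(\mathbf X_{u\setminus v}\mid\mathbf X_{u\cap v})}\right]\le Q(u\setminus v),$$
because each value with positive conditional probability contributes one. Steps 1 and 2 take $1+Q(v\setminus u)$ calls.

For Point (ii), write
$$1-dS_u=\frac{\inf_g\mathbb E[(f(\mathbf X)-g(\mathbf X_u))^2]}{\inf_{a}\mathbb E[(f(\mathbf X)-a)^2]},\tag{4}$$
where the function $g$ and the constant $a$ take values in $[0,1]$. Replacing $\mu$ by $\mu^{\mathbf w}$ multiplies each infimum by a factor in $[e^{-\gamma},e^\gamma]$. Both ratios lie in $[0,1]$, so the index changes by at most $1-e^{-2\gamma}\le2\gamma$. The variance remains above $1/6$.

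Take $m$ independent pairs. Under $\mu^{\mathbf w}$, the average of $(f(\mathbf X)-f(\mathbf X'))^2/2$ and the sample variance of $f(\mathbf X)$ are unbiased for the numerator and denominator of (4). Both have variance $O(1/m)$. For a suitable $m=O(\varepsilon^{-2})$, Chebyshev's inequality shows that their ratio has error at most $\varepsilon$ with probability at least $7/8$. Stopping after $8m(1+2D)$ calls adds a failure probability of at most $1/8$. Taking $\varepsilon=3/20$ meets Definition 2.

For Point (iii), replace each conditional distribution of $X_{w_{j+1}}$ given $\mathbf X_{v_j}=\mathbf y$ by the empirical distribution of $m'$ exact draws. Generate these draws when first needed and store them, as in the simulation approach of [9]. This defines a random distribution $\tilde\mu$, and each evaluation of its DM takes at most $dm'$ draws.

Coupling the coordinates one at a time gives
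$$\mathbb E[\mathrm{TV}(\tilde\mu,\mu)]\le \tfrac d2\sqrt{q_{\max}/m'}.$$
For a suitable $m'=O(d^2q_{\max})$, this distance is at most $1/200$ with probability at least $11/12$. Each infimum in (4) then changes by at most $1/200$, so the index changes by at most $1/20$ and the variance stays above $1/6$. Apply the preceding estimator to $\tilde\mu$ with $\varepsilon=1/5$.

## Appendix B. Proof of Lemma 1

Consider the nodes and divided-difference weights
$$\mathcal Z=\{0,1\}\cup\{200j^2:1\le j\le n\},\qquad c_z=\prod_{z'\in\mathcal Z\setminus\{z\}}(z-z')^{-1}.$$
These weights annihilate polynomials of degree at most $n$. The weights $c_0$ and $c_1$ have opposite signs, and
$$\frac{|c_{200j^2}|}{|c_0|}=\frac1{200j^2-1}\cdot\frac{2(n!)^2}{(n-j)!\,(n+j)!}\le\frac2{200j^2-1}.$$
The sum of these ratios is less than $1/50$.

Normalize the weights of each sign to obtain two probability distributions $\nu_0,\nu_1$, where $\nu_0$ is the one that charges zero. Their moments agree up to order $n$. Moreover, $\nu_0(\{0\})\ge49/50$, and $\nu_1$ is supported on $[1,200n^2]$.

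Let $\Theta^{(b)}$ take the value $1+49z$ with probability $\nu_b(\{z\})/(1+49z)$, and the value zero otherwise. The range and Point (i) follow. For $r\ge1$,
$$\mathbb E[(\Theta^{(b)})^r]=\int(1+49z)^{r-1}\,d\nu_b(z).$$
Thus both means equal one, and the moments agree up to order $n$.

For Point (ii), the points of either process are independent and uniform given their number $N$, so it is enough to compare the laws of $N$. We have
$$\mathbb P(N=i)=\sum_{r\ge i}\frac{(-1)^{r-i}\alpha^r\,\mathbb E[(\Theta^{(b)})^r]}{i!\,(r-i)!}.$$
The sum over $i$ of the absolute differences between $b=0$ and $b=1$ is at most $\sum_{r>n}(2\alpha\Lambda)^r/r!\le1/n!$.

## Appendix C. Proof of Theorem 2

Write $D=D(\mathcal P,u)$ and $F=Q(\sim u)$. A *fibre* is a set $\{\mathbf x:\mathbf x_u=\mathbf o\}$, which has $F$ points. The model divides it into two *parts*, where $f=1$ and $f=0$. Their proportions are $p$ and $1-p$, with $1/3\le p\le1/2$.

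Use Lemma 1 with $n=2L+8$, and put $\lambda=C_1L/\gamma^2$ for a large absolute constant $C_1$. If $c$ is small enough, (3) gives
$$D\ge3200\,T\lambda\Lambda .\tag{5}$$
Taking $j=0$ in (1) also shows that $Q(u)\ge D$.

**Step 1: cells.** For $\mathbf w\in\mathcal P$, let $j$ be the first index with $Q(v_j)\ge Q(u)$. Then $s:=Q(v_j)/Q(u)$ lies in $[1,q_{w_j})$. Divide $[q_{w_j}]$ into intervals with lengths between $\lfloor s\rfloor$ and $2\lfloor s\rfloor$.

A *cell* of $\mathbf w$ fixes $\mathbf x_{v_{j-1}}$, restricts $x_{w_j}$ to one of these intervals $I$, and leaves the other coordinates free. The cells of $\mathbf w$ partition $\mathcal X$. Each cell $B$ satisfies
$$\beta_B:=|B|/F=|I|/s\in[1/2,2].$$

Let $m_B$ be the number of fibres meeting $B$. All these intersections have the same size. We claim that $m_B\ge D/2$. Using the identity $Q(v_i\setminus u)/Q(u\setminus v_i)=Q(v_i)/Q(u)$, there are two cases.

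- If $w_j\notin u$, then $m_B=Q(u\setminus v_{j-1})$. This is the larger term in (1) at index $j-1$, so $m_B\ge D$.
- If $w_j\in u$, then $m_B=|I|\,Q(u\setminus v_j)\ge Q(v_j\setminus u)/2$. Here $Q(v_j\setminus u)$ is the larger term in (1) at index $j$, so $m_B\ge D/2$.

Consequently,
$$\text{each cell contains at most }4F/D\text{ points of any fibre.}\tag{6}$$
Cells are products of intervals. There are therefore at most $\prod_iq_i^2\le4^L$ distinct cells over all permutations.

**Step 2: two random input distributions.** Fix $b\in\{0,1\}$. Give every part of every fibre an independent copy of $\Theta^{(b)}$, and let $\theta(\mathbf x)$ be the value for the part containing $\mathbf x$. Given these values, take independent counts and define
$$N_{\mathbf x}\sim\mathrm{Poisson}(\lambda\theta(\mathbf x)/F),\qquad
W(A):=\sum_{\mathbf x\in A}\left(N_{\mathbf x}+\frac1F\right),\qquad
\mu:=\frac{W}{W(\mathcal X)}.\tag{7}$$
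The distribution $\mu$ has full support.

The average of $\theta$ over a cell is an average of $m_B$ independent variables in $[0,\Lambda]$ with mean one, one for each fibre. By (5), $m_B/\Lambda\ge\lambda$. Apply Chernoff's bounds first to this average, and then to the Poisson total of the cell. Since $1/\lambda\le\gamma/12$, we obtain
$$\mathbb P\left(\left|\frac{W(B)}{\lambda\beta_B}-1\right|>\frac\gamma4\right)\le4e^{-c_1\gamma^2\lambda}$$
for an absolute $c_1>0$. For $C_1$ large enough, a union bound shows that, with probability at least $0.99$,
$$e^{-\gamma/2}\le\frac{W(B)}{\lambda\beta_B}\le e^{\gamma/2}\qquad\text{for every cell }B.\tag{8}$$

For $\mathbf x$ in a cell $B$ of $\mathbf w$, put
$$\mu^{\mathbf w}(\mathbf x):=\frac{|B|}{|\mathcal X|}\,\mu(\mathbf x\mid B).\tag{9}$$
Summing (8) over the cells of $\mathbf w$ shows that $\mu(B)$ is within a factor $e^\gamma$ of $|B|/|\mathcal X|$. Thus (8) implies (A1).

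**Step 3: the indices.** Let $\phi(a,a')=aa'/(a+a')$, with $\phi(0,0)=0$. This function is homogeneous, 1-Lipschitz in each argument, and at most $\min\{a,a'\}$. If $A_{\mathbf o},A'_{\mathbf o}$ are the $W$-weights of the two parts of a fibre, then
$$1-dS_u=\frac{\sum_{\mathbf o}\phi(A_{\mathbf o},A'_{\mathbf o})}{\phi\left(\sum_{\mathbf o}A_{\mathbf o},\ \sum_{\mathbf o}A'_{\mathbf o}\right)}.$$

Let $\Theta,\Theta'$ be the two variables of a fibre. Then $\mathbb E|A_{\mathbf o}/\lambda-p\Theta|\le2\lambda^{-1/2}$, and similarly for the other part. Also, $\mathbb E[\Theta^2]\le\Lambda$, and there are $Q(u)\ge\lambda\Lambda$ independent fibres. Hence the three sums above, divided by $\lambda Q(u)$, are within $O(\lambda^{-1/2})$ in mean absolute error of
$$\kappa_b:=\mathbb E[\phi(p\Theta,(1-p)\Theta')],\qquad p,\qquad 1-p,$$
respectively.

Lemma 1(i) gives $\kappa_0\ge0.96\,p(1-p)$. It also gives
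$$\kappa_1\le\mathbb E[p\Theta\,\mathbf 1\{\Theta'>0\}]\le p/50\le0.04\,p(1-p).$$
Since $p(1-p)\ge2/9$, taking $C_1$ large ensures that, with probability at least $0.99$,
$$\mathbb V[f(\mathbf X)]\ge1/5\qquad\text{and}\qquad|dS_u-b|\le0.05.\tag{10}$$

**Step 4: answering the calls.** To *open* a cell is to reveal all its counts. Consider a call to $\mathbf w$ with leading set $v_i$, and let $j$ be as in Step 1. If $i\ge j$, the value $\mathbf y$ determines a cell, and opening it answers either kind of call.

Suppose that $i<j$. By (9), $\mathbf X_{v_{j-1}}$ is uniform under $\mu^{\mathbf w}$. The conditional distribution function of $X_{w_j}$ agrees with the uniform one at the right endpoints of the intervals. For an evaluation, the returned probability is therefore $1/Q(v_i)$, and $(\mathbf y,\mathbf z)$ determines the cell of the completion. One opening is again enough.

For an exact draw with $i<j$, choose a cell $B$ of $\mathbf w$ compatible with $\mathbf y$, with probability proportional to $|B|$. Open it, and accept it with probability $\min\{1,W(B)/(2\lambda\beta_B)\}$. Repeat until acceptance, and then sample from $\mu(\cdot\mid B)$. Under (8), this is an exact draw and takes at most four openings on average.

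Stop the simulation if it requires more than $400T$ openings. Under (8), this has probability at most $0.01$.

**Step 5: the simulation cannot identify $b$.** Attach to each part a Poisson process whose rate is the variable $\Theta$ of that part. Whenever a new point of the part is revealed, read its count from the next unused time interval of length $\lambda/F$. Given the rates, each new count has the distribution in (7) and is independent of the past. This reproduces the law of the adaptive simulation.

By (6), every process is read only within $[0,\alpha]$, where $\alpha=1600T\lambda/D$. By (5), $2\alpha\Lambda\le1$. There are $2Q(u)\le2^L$ independent processes. Lemma 1(ii) therefore bounds the TV distance between the two laws of the simulation by
$$2^L/n!\le2^{-L-7}.\tag{11}$$

Suppose that the procedure had error at most $0.4$ with probability at least $2/3$ on every instance allowed in the theorem. By (8), (10) and Step 4, comparing its estimate with $1/2$ would identify $b$ with probability at least $2/3-0.03$, for each $b$. This contradicts (11).

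## Appendix D. Proof of Lemma 2

For Point (i), the lower bound follows by counting the subsets of size $k$. A uniformly random permutation satisfies $\delta(\mathbf w,u)\le\delta$ with probability $V_k/\binom dk$ when $|u|=k$. With the stated number of independent permutations, each subset is missed with probability at most $e^{-d}$. Since $2^de^{-d}<1$, some choice misses none.

The subsets of $[d]$ can be partitioned into $R_{\min}$ chains [5], and each chain consists of leading sets of one permutation. Together with the lower bound, this gives $R_0(d)=R_{\min}$.

For Point (ii), $V_{\lfloor d/2\rfloor}$ is of order $d^{2\delta}$, which gives the lower bound. For the upper bound, we use the following theorem of Cooper, Ellis and Kahng [17]. For fixed $\delta$, an $m$-element set has a family of $O(2^m/m^\delta)$ subsets such that every subset becomes a member after adding at most $\delta$ elements. Taking complements gives the same statement for deletions.

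Split $[d]$ into three nearly equal sets $E_1,E_2,E_3$. Take an addition family on $E_1$ and a deletion family on $E_2$. Take also $R_0(|E_3|)$ permutations of $E_3$ having all its subsets as leading sets. For each choice of members $a_1,a_2$ of the two families and of one such permutation, list $a_1\cup a_2$ first, then $E_3$ in the chosen order, and then the remaining inputs.

This gives $O(2^dd^{-2\delta-1/2})$ permutations. For every $u$, one of them has a leading set $v=a_1\cup a_2\cup(u\cap E_3)$ with $|v\setminus u|\le\delta$ and $|u\setminus v|\le\delta$. By (1)–(2), that permutation has $\delta(\mathbf w,u)\le\delta$.

For Point (iii), put $r=\delta/d$. The number $V_k$ is at most the volume of a Hamming ball of radius $2\delta$, hence at most $2^{dH(\min\{2r,1/2\})}$. Taking $k=\lfloor d/2\rfloor$ gives the lower bound.

For the upper bound, put $a=k/d$. The mean of $\delta(\mathbf w,u)$ for a random permutation is $da(1-a)$. If $a(1-a)\le r$, Markov's inequality gives $\binom dk/V_k\le\delta+1$. Otherwise $r<1/4$, and keeping only the last term of $V_k$ gives
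$$\frac{\binom dk}{V_k}\le(d+1)^2\,2^{dJ(a)},\qquad
J(a):=H(a)-aH\left(\frac ra\right)-(1-a)H\left(\frac r{1-a}\right).$$
The derivative
$$J'(a)=\log_2\frac{(1-a)^2(a-r)}{a^2(1-a-r)}$$
has the sign of $(1-2a)(a(1-a)-r)$. On the range considered, $J(a)\le J(1/2)=1-H(2r)$. Point (i) completes the proof.

## Appendix E. Proofs of Theorem 4 and Corollary 1

We make all the subsets of size $k$ difficult at once. Put $M=R_{\min}$, $F=q^{d-k}$, $n=2L+8$ and $\lambda=L^2$, with $\Lambda$ as in Lemma 1. All limits are for $q\to\infty$, and $T$ denotes the budget.

**Step 1: the distribution.** Draw independent uniform bits $b_u$ for $|u|=k$. Given these bits, give each part of each $u$-fibre an independent copy of $\Theta^{(b_u)}$. Let $\theta_u(\mathbf x)$ be the value for the part containing $\mathbf x$. Define $W$ and $\mu$ by (7), with
$$\theta(\mathbf x):=\prod_{|u|=k}\theta_u(\mathbf x).$$

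Put $s=\lceil\lambda\Lambda^{2M}\rceil$, so that $s\le q/2$ for large $q$. Divide $[q]$ into intervals with lengths in $[s,2s]$. A cell of $\mathbf w$ now fixes $\mathbf x_{v_{k-1}}$ and restricts $x_{w_k}$ to one of these intervals. Keep $\beta_B=|B|/F$, and define $\mu^{\mathbf w}$ by (9).

**Step 2: concentration.** Condition on the bits. We use McDiarmid's inequality [18]: a function of independent variables with bounded differences $c_i$ deviates from its mean by more than $\varepsilon$ with probability at most $2\exp(-2\varepsilon^2/\sum_ic_i^2)$.

Every $k$-set $u$ has a coordinate outside $v_{k-1}$. Each variable $\Theta$ therefore affects at most a fraction $1/s$ of a cell, and these fractions sum to $M$. The average of $\theta$ over the cell has mean one, and its bounded differences satisfy
$$\sum_ic_i^2\le M\Lambda^{2M}/s\le M/\lambda .$$

The same bound holds for the average of $\prod_{u'\ne u}\theta_{u'}$ over a part of a $u$-fibre. Indeed, each $u'\ne u$ has a coordinate outside $u$, so each variable affects at most a fraction $2/q\le1/s$ of that part.

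There are $e^{O(L)}$ such averages, and $\lambda=L^2$. They therefore converge to one uniformly in probability. The Poisson bound now gives (8) with probability $1-o(1)$. Step 3 of Appendix C applies with $p=1/2$, since each part's intensity differs from the one used there by a uniform factor $1+o(1)$. Thus, with probability $1-o(1)$, (A1)–(A2) hold and $|dS_u-b_u|\le0.05$ for all $|u|=k$.

**Step 3: one bit remains unknown.** Simulate the procedure with at most $400T$ openings, as in Step 4 of Appendix C. It uses fewer than $M/V_k$ permutations, so some $k$-set has $\delta(\mathbf w,u)>\delta$ for every permutation used. Let $u^*$ be the first such set in a fixed order. Let $\hat b$ indicate whether its estimated index exceeds $1/2$, with $\hat b=0$ if the simulation was stopped.

Fix $u$, and condition on all the bits and variables belonging to the other subsets. To decide an event of the form $\{u^*=u,\hat b=i\}$, we may stop before the first call to a permutation with $\delta(\mathbf w,u)\le\delta$. Every cell opened until then contains at most a fraction $2s\,q^{-\delta-1}$ of any $u$-fibre.

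Use the Poisson processes of Step 5 of Appendix C, assigning to $\mathbf x$ a time interval of the known length $(\lambda/F)\prod_{u'\ne u}\theta_{u'}(\mathbf x)$. Each process is read only up to time
$$\alpha=800\,Ts\lambda\Lambda^{M-1}q^{-\delta-1}.$$
Since $s\lambda\Lambda^M=O(L^{6M+4})$, the choice $C_d=6M+5$ gives $2\alpha\Lambda\le1$ for large $q$. The bound (11) then yields
$$\mathbb P(u^*=u,\ \hat b=b_u)\le\mathbb P(u^*=u,\ \hat b\ne b_u)+2^{-L-7}.$$

Summing over the $M\le2^L$ subsets gives $\mathbb P(\hat b=b_{u^*})\le1/2+1/256$. A procedure contradicting Theorem 4 would make this probability at least $2/3-0.01-o(1)$. This proves the theorem.

**Step 4: continuous inputs.** Take $\delta=0$, and spread the mass of each point uniformly over the corresponding cube of side $1/q$ in $[0,1]^d$. Do this for $\mu$ and every $\mu^{\mathbf w}$, and keep $f$ constant on these cubes. The densities are positive, and the indices and (A1)–(A2) are unchanged. Calls are answered by the same openings, because an opened cell determines the conditional density inside it.

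Any finite budget is below $q/(\log q)^{C_d}$ for large $q$. The preceding proof therefore excludes fewer than $R_{\min}$ DMs. Conversely, a family attaining $R_0(d)$ makes every subset a leading set, so each pair takes two calls. The estimator of Appendix A, with a sample size depending only on $d$, then gives all the indices simultaneously. This proves Corollary 1.
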